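# Minimal Obstructions to Interval Extensions of Partially Defined Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Boolean function is a $k$-interval function if, for some order of its $n$ variables, its truepoints form at most $k$ intervals of integers. We ask how many examples of a partially defined Boolean function (pdBf) may be needed to rule out such an extension. For positive interval functions, $2n$ examples suffice. We show that for one general interval the answer lies between $2n^2-O(n\log n)$ and $2n^2-n+1$. For every fixed number $k\ge1$ of intervals and every fixed number $e\ge0$ of permitted errors, it is $\Theta(n^{2k+e})$. For fixed $k$ and $e$ we also prove that deciding extendability has deterministic two-party communication complexity $\Theta(n^{2k+e}\log n)$, and that deterministically learning a $k$-interval function takes $\Theta(n^{2k+1})$ proper equivalence queries. All bounds are unconditional.

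**Key–Words:** partially defined Boolean function, interval function, minimal obstruction, communication complexity, equivalence query

## 1 Introduction

Functions whose truepoints form an interval of $n$-bit numbers were first studied by Schieber, Geist and Zaks [16]. Kronus [13] considered $k$ intervals under a freely chosen order of variables. Čepek and Hušek [6] showed how to recognize such functions from tractable formulas when $k$ is constant, and Čepek and Chromý [5] examined the representation as a language for knowledge compilation.

The extension problem [4] asks whether given true and false examples agree with some function of a prescribed class. Čepek, Kronus and Kučera [7] (see also [8]) solved it in polynomial time for one interval. Their algorithm for positive interval functions is greedy, and when it fails, two examples per variable explain the failure (Lemmas 6–8 of [7]). Their algorithm for general intervals tries each variable as the first bit in which the endpoints differ. Explaining every failed trial separately takes about $2n^2$ examples. One might expect a better method to need only linearly many. An interval function has a description of $O(n\log n)$ bits, and for threshold functions $n+2$ examples always suffice, by Kirchberger's theorem [12].

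The number in question is known in learning theory as the strong consistency dimension [3], the dual Helly number [9], or the coVC dimension [11]. If it equals $h$ for a finite class $\mathcal C$, then the number of proper equivalence queries needed to learn $\mathcal C$ lies between $h$ and $\lceil h\ln|\mathcal C|\rceil$ [3]. Kane, Livni, Moran and Yehudayoff [11] bound the communication cost of the extension problem, with a roughly linear dependence on $h$ from below and a quadratic one from above. We know of no earlier superlinear lower bound on $h$ for any fixed number of intervals.

In this paper we show that the separate explanations are asymptotically optimal, including the constant 2. There is a pdBf with $2n^2-O(n\log n)$ examples that has no interval extension but acquires one when any single example is deleted. We then prove three tight bounds for every fixed $k\ge1$ and $e\ge0$.

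1. Ruling out a $k$-interval function with at most $e$ errors takes $\Theta(n^{2k+e})$ examples in the worst case.
2. Deciding whether such a function exists takes $\Theta(n^{2k+e}\log n)$ bits of deterministic communication when two parties hold the examples.
3. A deterministic learner needs $\Theta(n^{2k+1})$ proper equivalence queries to identify a $k$-interval function. With unrestricted hypotheses, $O(n\log n)$ queries suffice by the halving algorithm [1].

Permitting errors gives the bounded version of the BEST-FIT problem raised in [7]. Our bounds concern examples, bits and queries. They are not lower bounds on running time in terms of the input length.

### 1.1 Outline

Section 2 fixes the terminology. Section 3 treats one interval. Section 4 gives one construction from which all the lower bounds for $k$ intervals follow, and Section 5 proves the matching upper bounds. Section 6 lists open questions.

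## 2 Notation and definitions

We write $[n]=\{1,\dots,n\}$. The characteristic vector of a set $A$ is $\chi_A$, and $\chi_i=\chi_{\{i\}}$. The constant vectors are $\mathbf 0$ and $\mathbf 1$. An *order* lists the variables from the most significant to the least significant. Under an order, $x<y$ means that $x$ has 0 in the first variable in which $x$ and $y$ differ.

**Definition 1.** *A function $f:\{0,1\}^n\to\{0,1\}$ is a* $k$-interval function *if, under some order, $f^{-1}(1)$ is a union of at most $k$ intervals. For $k=1$ it is an* interval function. *It is a* positive interval function *if it is nondecreasing under some order.*

Along an increasing sequence of vectors, a $k$-interval function changes its value at most $2k$ times. If the first value is 1, it changes at most $2k-1$ times. A positive interval function is monotone in every variable.

**Definition 2.** *A* pdBf *$P=(T,F)$ consists of disjoint sets of* truepoints *and* falsepoints *in $\{0,1\}^n$. We treat it as a set of labelled vectors, of size $|T|+|F|$. An* error *of $f$ on $P$ is a vector whose label differs from its value under $f$. We call $P$* $(k,e)$-extendable *if some $k$-interval function makes at most $e$ errors on it. An inclusion-minimal pdBf that is not $(k,e)$-extendable is a* $(k,e)$-obstruction. *The largest size of one on $n$ variables is $h_{k,e}(n)$.*

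A pdBf is $(k,0)$-extendable exactly when, after sorting under some order, its truepoints form at most $k$ runs. In particular, variables that are constant on a pdBf do not affect extendability.

**Definition 3.** *Let Alice and Bob hold two possibly overlapping parts of a pdBf on $n$ variables. The deterministic communication complexity of deciding whether their union is $(k,e)$-extendable is $C_{k,e}(n)$.*

*In a* proper equivalence query *a learner proposes a $k$-interval function. It is either told that this is the unknown target $k$-interval function, or given a vector on which the two differ. The least worst-case number of queries with which a deterministic learner reaches the target is $Q_k(n)$.*

**Lemma 4.** *Suppose that $P$ is not $(k,e)$-extendable, but becomes so after the deletion of any one vector of a set $X\subseteq P$. Then $h_{k,e}(n)\ge|X|$.*

**Proof:** The pdBf $P$ contains an obstruction, and every obstruction in $P$ contains $X$. □

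## 3 Obstructions to Interval Extensions

A variable is *blocked* in a pdBf if it equals 0 in some truepoint and 1 in some falsepoint. If the first nonconstant variable of an order is blocked, then that truepoint is smaller than that falsepoint.

We build almost $n$ groups of almost $2n$ vectors each. Group $j$ prevents $x_j$ from being the first variable. A logarithmic number of auxiliary variables ensures that no other group can do this in its place.

**Construction 5.** Let $m\ge4$. Choose a family $\mathcal U$ of subsets of $[m]$ such that, for all distinct $a,b,j$, some member contains $a$ and $b$ but not $j$. By the usual random choice, $K=\lceil24\ln m\rceil$ sets suffice, because $m^3(7/8)^K<1$. After discarding useless members, we have $2\le|U|<m$ for every $U\in\mathcal U$.

The variables are $x_1,\dots,x_m$, a variable $\delta$, and *tags* $\alpha_U,\beta_U,\gamma_U$ for $U\in\mathcal U$. The pdBf $P_m$ consists of the following vectors. Here $(j,i)$ ranges over ordered pairs of distinct elements of $[m]$, and $\langle\cdot\rangle$ denotes truth value.

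| vector | label | $x$ | $\delta$ | $\alpha_U$ | $\beta_U$ | $\gamma_U$ |
|---|---|---|---|---|---|---|
| $p^{ji}$ | true | $\mathbf 1-\chi_{\{i,j\}}$ | 1 | $\langle\{i,j\}\not\subseteq U\rangle$ | $\langle\{i,j\}\not\subseteq U\rangle$ | $\langle j\in U\rangle$ |
| $q^{ji}$ | false | $\chi_i$ | 1 | 1 | $\langle\{i,j\}\not\subseteq U\rangle$ | $\langle j\in U\rangle$ |
| true guards | true | $\mathbf 1$ | 0 | any | any | any |
| false guards | false | $\mathbf 0$ | 0 | any | any | any |

Group $j$ is $G_j=\{p^{ji},q^{ji}\mid i\ne j\}$.

The $2m(m-1)$ vectors in the groups are distinct: the tags $\gamma_U$ determine $j$, and then $x$ determines $i$ and the label. Lemmas 6 and 7 show that all these vectors are needed to rule out an extension. Lemma 8 shows that no obstruction is much larger.

**Lemma 6.** *$P_m$ has no interval extension.*

**Proof:** Given an order, we find a falsepoint between two truepoints. There are three cases.

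Suppose the order starts with a tag, or with $\delta$ followed by a tag. Take a true guard and a false guard with identical tags, this tag being 0. Changing it to 1 gives a second pair of guards. The second pair lies above the first and has the same internal order, so the four labels alternate.

Suppose the order starts with $\delta,x_i$. For distinct $a,b\ne i$, every true guard is smaller than $q^{ab}$, and $q^{ab}<p^{ab}$.

Finally, suppose the order starts with $x_j$. The following variables are constant on $G_j$: $x_j$, $\delta$, all $\gamma_U$, and all $\alpha_U,\beta_U$ with $j\notin U$. Every other variable is blocked in $G_j$. Indeed, $x_i$ is blocked by $p^{ji}$ and $q^{ji}$. If $j\in U$, then $\alpha_U$ and $\beta_U$ are blocked by $p^{ji}$ and $q^{ji'}$, where $i\in U\setminus\{j\}$ and $i'\notin U$. Hence $G_j$ contains a truepoint smaller than one of its falsepoints. Both have $x_j=0$, so the true guards lie above them. □

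**Lemma 7.** *After the deletion of any one vector $p^{ji}$ or $q^{ji}$, the pdBf $P_m$ has an interval extension.*

**Proof:** Let $\mathcal U_j=\{U\in\mathcal U\mid j\notin U\}$, and choose distinct $i',i''\notin\{i,j\}$. Use an order that starts with
$$x_j,\ \delta,\ (\alpha_U)_{U\in\mathcal U_j},\ (\beta_U)_{U\in\mathcal U_j},\ (\gamma_U)_{U\in\mathcal U_j},\ x_i,\ x_{i'},\ x_{i''}.$$
Let $a,b$ range over distinct indices other than $j$, and let $U$ range over $\mathcal U_j$. We claim that the vectors are sorted as follows:
$$\text{false guards}<\{q^{ab}\}<G_j<\{p^{aj}\}<\text{true guards}<\{p^{ab}\}<\{q^{aj}\}.$$
The first four sets have $x_j=0$ and the last three have $x_j=1$. In each half, $\delta$ puts the guards first.

The other vectors of the lower half have all $\alpha_U=1$. Each $q^{ab}$ has some $\beta_U=0$, whereas the vectors of $G_j$ and the $p^{aj}$ have all $\beta_U=1$. The vectors of $G_j$ have all $\gamma_U=0$, whereas each $p^{aj}$ has some $\gamma_U=1$. In the upper half, each $p^{ab}$ has some $\alpha_U=0$, and no $q^{aj}$ does. This proves the claim.

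It remains to check that, within $G_j$, the remaining falsepoints lie below the remaining truepoints. Read the bits $x_ix_{i'}x_{i''}$. If $p^{ji}$ was deleted, the falsepoints give at most $100$ and the truepoints at least $101$. If $q^{ji}$ was deleted, the falsepoints give at most $010$ and the truepoints at least $011$. In both cases all truepoints form one run. □

The next proof extracts a certificate from the method of Algorithm 10 in [7].

**Lemma 8.** *Every $(1,0)$-obstruction $P=(T,F)$ on $n$ variables has at most $2n^2-n+1$ vectors.*

**Proof:** Clearly $T\neq\emptyset$, and we may assume that no variable is constant on $P$. Then no variable is constant on $T$. Otherwise we could delete the falsepoints having the other value, sort the rest into one true run by minimality, and move that variable to the front. This would give an extension of $P$. We can therefore choose $B\subseteq T$ with $|B|\le n+1$ on which no variable is constant.

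Fix $j$. A set $W\subseteq P$ has two *halves*: its vectors with $x_j=0$, and the bitwise complements of its vectors with $x_j=1$, with labels retained. Call $W$ *$j$-sortable* if a single order puts the falsepoints below the truepoints within each half. Complementation reverses comparisons, so moving $x_j$ to the front of such an order gives an interval extension of $W$. Thus $P$ is not $j$-sortable. Let $W_j$ be a minimal subset that is not $j$-sortable.

Call a variable *active* if it is nonconstant on some half of $W_j$. There is at least one active variable, and $x_j$ is not active. We claim that every active variable $x_i$ is blocked in some half.

Suppose not. In each half on which $x_i$ is nonconstant, either all vectors with $x_i=0$ are false or all vectors with $x_i=1$ are true. Delete one such set from each of these halves. The rest is $j$-sortable by minimality, and $x_i$ is constant on each of its halves. Moving $x_i$ to the front then shows that $W_j$ is $j$-sortable, a contradiction.

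Choose one blocking pair for every active variable. Under any order, the pair chosen for the first active variable is wrongly sorted. By minimality these pairs make up $W_j$, so $|W_j|\le2(n-1)$.

Suppose that $B\cup\bigcup_jW_j$ had an interval extension, under an order starting with some $x_j$. Because of $B$, the interval would contain vectors with both values of $x_j$, and $W_j$ would be $j$-sortable. So there is no such extension, and minimality gives $|P|\le n+1+2n(n-1)$. □

**Theorem 9.** $\;2n^2-O(n\log n)\le h_{1,0}(n)\le2n^2-n+1$.

**Proof:** The upper bound is Lemma 8. For large $n$, put $m=n-1-3\lceil24\ln n\rceil$ and pad $P_m$ with constant variables. Lemmas 4, 6 and 7 give $h_{1,0}(n)\ge2m(m-1)$. □

## 4 Lower Bounds for k-Interval Extensions

Throughout this section, let $k\ge1$, $e\ge0$, $m\ge\max(2k,e)$ and $n\ge7m+1+e$. Put $d=2k-1$. We construct a pdBf that forces a fitting function to make three choices: a $d$-subset of $[m]$, an $e$-subset of $[m]$, and a permutation of $[m]$.

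**Construction 10.** Write vectors as $(y,x)$. The part $y$ consists of $m$ blocks of four variables. The part $x=(w,u,z,c)$ has components of lengths $m$, $m+1$, $m$ and $n-7m-1$.

*The inner pdBf $H$* is defined on $x$. For $t\in[m]$, let $u^t=\chi_{[t-1]}\in\{0,1\}^{m+1}$. For every $c$, the pdBf $H$ contains

- (H1) the truepoint $(\mathbf 1,\mathbf 1,\mathbf 0,c)$;
- (H2) the truepoints $(\mathbf 1,u^t,z,c)$, where $t\in[m]$ and $z$ has fewer than $t$ zeros;
- (H3) the falsepoints $(\mathbf 1,\mathbf 1-\chi_b,\mathbf 0,c)$, where $b\in[m+1]$;
- (H4) the falsepoints $(\chi_A,\mathbf 1,\mathbf 1,c)$, where $|A|<e$.

It also contains

- (H5) the truepoints $(\mathbf 1-\chi_a,\mathbf 1,\mathbf 0,\mathbf 0)$, where $a\in[m]$.

*The outer pdBf $G$* uses the patterns $\Theta_1=\{1101,1110\}$ and $\Theta_0=\{0111,1011\}$. Let $y(R,\theta)$ have $0000$ in the blocks indexed by $R\subseteq[m]$ and $\theta$ in all other blocks. For every $|R|<d$, $b\in\{0,1\}$, $\theta\in\Theta_b$ and $x$, the pdBf $G$ contains $(y(R,\theta),x)$ with label $b$.

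*The frame $\Phi$* is the union of $G$ and a copy of $H$ placed at $y=\mathbf 0$.

Let $\Lambda$ be the set of pairs $(S,D)$ of subsets of $[m]$ with $|S|=d$ and $|D|=e$. For $\lambda=(S,D)\in\Lambda$ and $t,i\in[m]$, put
$$x(D,t,i)=(\chi_D,u^t,\chi_i,\mathbf 1),\qquad v(\lambda,t,i)=\bigl(y(S,0111),\,x(D,t,i)\bigr).$$
We call $v(\lambda,t,i)$ a *test vector*. For a permutation $\tau$ of $[m]$, define the *staircase*
$$K(\lambda,\tau)=\{v(\lambda,t,i)\mid t\in[m],\ i\in\tau([t])\}.$$

The test vectors are distinct. They lie outside $\Phi$, because they have exactly $d$ zero blocks. Lemma 11 shows how $H$ forces the choice of $D$ and $\tau$, and Lemma 12 shows how $G$ forces the choice of $S$.

**Lemma 11.** *(a) A positive interval function $\varphi$ with at most $e$ errors on $H$ makes exactly $e$ errors. Moreover, there are an $e$-set $D$ and a permutation $\tau$ such that $\varphi(x(D,t,i))=1$ whenever $i\in\tau([t])$.*

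*(b) For every $e$-set $D$ and permutation $\tau$, some positive interval function $\varphi$ makes exactly $e$ errors on $H$ and satisfies, for all $e$-sets $D'$,*
$$\varphi(x(D',t,i))=1\iff D'=D\text{ and }i\in\tau([t]).$$

**Proof:** (a) There are at least $2^e>e$ values of $c$. Fix one for which $\varphi$ is correct on (H1)–(H4). Let $D$ be the set of indices $a$ for which $\varphi$ errs on (H5), so $|D|\le e$.

For $a\notin D$, monotonicity gives $\varphi(\mathbf 1-\chi_a,\mathbf 1,\mathbf 0,c)=1$. This vector must exceed each vector (H3) with the same $c$, and it differs from that vector only in $w_a$ and $u_b$. Thus
$$\text{every }u_b\text{ precedes every }w_a\text{ with }a\notin D.\tag{1}$$

Let $z_{\tau(1)},\dots,z_{\tau(m)}$ be the $z$-variables in the order of $\varphi$. We claim that for every $t$,
$$z_{\tau(t)}\text{ precedes all of }u_t,\dots,u_{m+1}.\tag{2}$$
Let $u_a$ be the first of $u_t,\dots,u_{m+1}$, and let $u_b$ be the last of all $u$-variables. Since $t\le m$, we have $a\ne b$. If $u_a$ preceded $z_{\tau(t)}$, then the truepoint $(\mathbf 1,u^t,\mathbf 1-\chi_{\tau([t-1])},c)$ and the falsepoint $(\mathbf 1,\mathbf 1-\chi_b,\mathbf 0,c)$ would first differ in $u_a$. The truepoint would be the smaller one, which is impossible. This proves (2).

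Let $i\in\tau([t])$. By (1) and (2), the vector $(\chi_D,u^t,\chi_i,c)$ first differs from (H1) in $z_i$. It is therefore larger, and $\varphi$ is true on it. By monotonicity, $\varphi$ is also true on $(\chi_D,u^t,\chi_i,\mathbf 1)$ and on $(\chi_D,\mathbf 1,\mathbf 1,c)$. By (H4), the latter fact forces $|D|=e$.

(b) Start the order with the variables $w_a$, $a\in D$. Continue with
$$z_{\tau(1)},u_1,z_{\tau(2)},u_2,\dots,z_{\tau(m)},u_m,u_{m+1},$$
and put all remaining variables last. Let $\varphi(x)=1$ exactly when $x\ge(\chi_D,\mathbf 1,\mathbf 0,\mathbf 0)$.

If $w_a=0$ for some $a\in D$, then $\varphi=0$. This covers (H4), the vectors $x(D',t,i)$ with $D'\ne D$, and exactly $e$ vectors of (H5). Now suppose $w_a=1$ for all $a\in D$. If $z=\mathbf 0$, then $\varphi=1$ exactly when $u=\mathbf 1$. If $u=u^t$, then $\varphi=1$ exactly when $z_i=1$ for some $i\in\tau([t])$. These two observations cover all the other vectors. □

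**Lemma 12.** *(a) If a $k$-interval function $f$ makes at most $e$ errors on $G$, then for some $d$-set $S$ it is nondecreasing, under its order, on the subcube where the blocks indexed by $S$ are zero.*

*(b) For every $d$-set $S$ and positive interval function $\varphi(x)$, there is a $k$-interval function $f$ such that, for all $R\subseteq[m]$, $b\in\{0,1\}$ and $\theta\in\Theta_b$,*
$$f(y(R,\theta),x)=\begin{cases}\varphi(x)&\text{if }S\subseteq R,\\ b&\text{otherwise.}\end{cases}$$

**Proof:** (a) Let $\ell_j$ be the first variable of block $j$ in the order of $f$. Renumber the blocks so that $\ell_1,\ell_2,\dots$ appear in this order.

Each of the four coordinates equals 1 in some member of $\Theta_0$ and in some member of $\Theta_1$. For each $j\le d$, choose such members $\theta,\theta'$ for the coordinate $\ell_j$, and put
$$\Pi_j(x)=\{(y([j-1],\theta),x),\ (y([j-1],\theta'),x)\}\subseteq G.$$
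These two vectors have different labels. Both have $\ell_j=1$ and vanish on all $y$-variables preceding $\ell_j$. Hence, for every $x$,
$$\Pi_d(x)<\Pi_{d-1}(x)<\dots<\Pi_1(x).$$

Suppose that some variable $\xi$ of the part $x$ precedes $\ell_d$. The values of $x$ split into $2^{n-4m-1}>e$ pairs that differ only in $\xi$. Choose a pair $x^0<x^1$ such that $f$ makes no error on $G$ at either value. Then
$$\Pi_d(x^0)<\Pi_d(x^1)<\Pi_{d-1}(x^1)<\dots<\Pi_1(x^1).$$
The first two pairs have the same internal order, so together they give three changes of value. The other pairs give at least $d-1$ more. The total is at least $2k+1$, a contradiction.

Thus all variables up to and including $\ell_d$ belong to the blocks indexed by $S=[d]$. The subcube where these blocks are zero lies below every $\Pi_j(x)$. Take $x$ at which $f$ makes no error on $G$. If $f$ decreased on the subcube, that decrease and the $d$ pairs $\Pi_j(x)$ would give $2k$ changes starting from value 1. This is impossible.

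(b) We may assume $S=[d]$. Order the blocks $1,\dots,d$ first, then the variables of $x$ as for $\varphi$, and then the other blocks. Use the coordinate order $3,4,1,2$ in odd blocks and $1,2,3,4$ in even blocks.

If the first $d$ blocks are zero, put $f=\varphi(x)$. Otherwise let block $j$ be the first nonzero one, with content $\theta$. Put $f=1-\theta_3\theta_4$ if $j$ is odd, and $f=\theta_1\theta_2$ if $j$ is even. Both expressions equal $b$ on $\Theta_b$, so the stated formula holds.

The cube splits into $2k$ consecutive segments: the one where the first $d$ blocks are zero, followed by those for $j=d,d-1,\dots,1$. Since $d$ is odd, $f$ is alternately nondecreasing and nonincreasing on these segments, starting with nondecreasing. Its truepoints therefore form at most $k$ intervals. □

**Lemma 13.** *(a) Every $k$-interval function with at most $e$ errors on $\Phi$ makes exactly $e$ errors and is true on some staircase.*

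*(b) For every staircase, some $k$-interval function makes exactly $e$ errors on $\Phi$ and is true on precisely those test vectors that belong to the staircase.*

*Consequently, $\Phi$ together with a set $X$ of test vectors labelled false is $(k,e)$-extendable if and only if $X$ is disjoint from some staircase.*

**Proof:** For (a), take $S$ from Lemma 12(a). Then $\varphi(x)=f(\mathbf 0,x)$ is a positive interval function, and $f(y(S,0111),x)\ge\varphi(x)$ for all $x$. Apply Lemma 11(a) to $\varphi$. For (b), insert the function from Lemma 11(b) into Lemma 12(b). The last assertion follows because the frame uses up all $e$ errors. □

We use two standard facts from communication complexity [14]. A deterministic protocol needs at least $\log_2\operatorname{rank}(A)$ bits, where $A$ is the matrix of answers and the rank is over the reals. A bounded-error randomized protocol for disjointness of two subsets of an $r$-set needs $\Omega(r)$ bits.

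**Theorem 14.** *Let $k\ge1$, $e\ge0$, $m\ge\max(2k,e)$ and $n\ge7m+1+e$. Put $N=\binom m{2k-1}\binom me$. Then:*

1. *$h_{k,e}(n)\ge Nm$.*
2. *$C_{k,e}(n)\ge N\log_2(m!)$. Bounded-error randomized protocols need $\Omega(Nm)$ bits.*
3. *For $e=0$, $\;Q_k(n)\ge N\binom m2$.*

**Proof:** 1. Let $X$ consist of the $Nm$ vectors $v(\lambda,1,i)$. Every staircase contains exactly one of them, and each of them lies in some staircase. Apply Lemmas 13 and 4.

2. Give Alice a tuple $(\tau_\lambda)_{\lambda\in\Lambda}$ of permutations. Her pdBf consists of $\Phi$ and all test vectors outside $\bigcup_\lambda K(\lambda,\tau_\lambda)$, labelled false. Bob forms his pdBf in the same way from a tuple $(\tau'_\lambda)$.

All staircases have the same size, and a staircase determines its permutation. By Lemma 13, the union is therefore $(k,e)$-extendable exactly when $\tau_\lambda=\tau'_\lambda$ for some $\lambda$. The indicator matrix of non-extendability is the $N$-th Kronecker power of the $m!\times m!$ matrix with zeros on the diagonal and ones elsewhere. That matrix is nonsingular, so its power has rank $(m!)^N$.

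For randomized protocols we reduce from disjointness, as in [11]. Given subsets $A,B$ of the set $X$ from part 1, the players add the falsepoints $X\setminus A$ and $X\setminus B$ to $\Phi$. The union is $(k,e)$-extendable exactly when $A\cap B\ne\emptyset$.

3. We describe an adversary. For each $\lambda$ it keeps a stage $t$, distinct indices $a_1,\dots,a_{t-1}$, and a set $I$ of candidates for $a_t$. Initially $t=1$ and $I=[m]$. We call $\lambda$ *exhausted* when $t=m$.

If a hypothesis errs on $\Phi$, the adversary returns such an error. Otherwise the hypothesis is true on some $K(\lambda,\tau)$. If $\lambda$ is exhausted, the adversary returns any vector of this staircase as a falsepoint. If not, it chooses
$$i\in\tau([t])\setminus\{a_1,\dots,a_{t-1}\},$$
returns $v(\lambda,t,i)$ as a falsepoint, and replaces $I$ by $I\setminus\{i\}$. When one candidate remains, it becomes $a_t$, and the next stage starts with $I=[m]\setminus\{a_1,\dots,a_t\}$.

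Stage $t$ takes at least $m-t$ answers, so exhausting one $\lambda$ takes at least $\binom m2$ answers. After fewer than $N\binom m2$ answers, some $\lambda$ is not exhausted. For this $\lambda$, take a permutation that starts with $a_1,\dots,a_{t-1}$ and a member of $I$. Its staircase avoids every test vector returned so far. Lemma 13(b) supplies a target consistent with all the answers. □

Theorem 14 does not require $k$ to be fixed. For $e=0$, $m=\lfloor(n-1)/7\rfloor$ and $k=\lfloor m/4\rfloor$, each bound is at least $2^{n/7-O(\log n)}$. Thus none of the three quantities is bounded by a polynomial in $n$ and $k$.

## 5 Upper Bounds for k-Interval Extensions

In this section $k$ and $e$ are fixed. We cover the $k$-interval functions by $O(n^{2k-1})$ families of decision lists, each with $O(n)$ possible rules. Choosing a family generalizes the choice of the splitting variable in [7]. Within one family we adapt known methods for decision lists: Rivest's greedy algorithm [15], its distributed version [2], and learning by moving faulty rules to later levels (cf. [10, 17]).

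**Definition 15.** *A* skeleton *$\sigma$ of depth $r\le2k-1$ consists of indices $j_1,\dots,j_r\in[n]$, not necessarily distinct, and integers $\mathrm{lo}(w)\le\mathrm{hi}(w)$ for all binary words $w$ of length at most $r$. The empty word has $\mathrm{lo}=0$ and $\mathrm{hi}=2k$. For $|w|<r$ we require*
$$\mathrm{lo}(w0)=\mathrm{lo}(w),\qquad\mathrm{hi}(w0)=\mathrm{lo}(w1),\qquad\mathrm{hi}(w1)=\mathrm{hi}(w).$$

*Write $w_t(x)=x_{j_1}\cdots x_{j_t}$. A* rule of phase $t$, *where $0\le t\le r$, is a pair $(i,b)$ with $i\in[n]\cup\{*\}$ and $b:\{0,1\}^t\to\{0,1\}$. It is* final *if $i=*$. It* applies *to $x$ if it is final or if $x_i=b(w_t(x))$. Its* height *at $x$ is $\mathrm{lo}(w_t(x))$ if $b(w_t(x))=0$, and $\mathrm{hi}(w_t(x))$ otherwise. Its* value *is its height modulo 2.*

*A* $\sigma$-list *is a sequence of rules that has nondecreasing phases and contains a final rule. On $x$ it returns the value of the first rule that applies.*

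There are $O(n^{2k-1})$ skeletons, and each has at most $M=O(n)$ rules. A rule is *admissible* for a pdBf if its value is correct on every vector of the pdBf to which it applies.

**Algorithm 16.** LIST-EXTENSION($\sigma$)

**Input:** *A pdBf $P$.*
**Output:** *A $\sigma$-list extending $P$, or a set of at most $M$ witnesses.*

1. **for** $t:=0$ **to** $r$ **do**
2. &emsp;**while** some unused rule $\rho$ of phase $t$ is admissible for $P$ **do**
3. &emsp;&emsp;append $\rho$ to the list, and delete from $P$ the vectors to which it applies
4. &emsp;&emsp;**if** $\rho$ is final **then return** the list
5. &emsp;for each unused rule of phase $t$, record as its *witness* a vector of $P$ to which it applies with a wrong value
6. **return** the witnesses

**Lemma 17.** *A function is a $k$-interval function if and only if it is computed by a $\sigma$-list for some skeleton $\sigma$.*

**Proof:** Note that $f$ is a $k$-interval function exactly when $f=g\bmod2$ for some $g:\{0,1\}^n\to\{0,\dots,2k\}$ that is nondecreasing under some order.

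(*if* part) Let $g(x)$ be the height of the first rule that applies to $x$. Insert into the list a marker naming $x_{j_t}$ between phases $t-1$ and $t$. A rule $(i,b)$ with $i\neq *$ names $x_i$. Order the variables by their first mention, putting unmentioned ones last.

Let $x<y$. Consider the first item that either names a variable in which $x,y$ differ or is a rule applying to one of them. If $t$ markers precede this item, then $w_t(x)=w_t(y)=w$ for some $w$. Both $g(x)$ and $g(y)$ lie in $[\mathrm{lo}(w),\mathrm{hi}(w)]$.

If the item names no variable in which $x,y$ differ, then it applies to both and $g(x)=g(y)$. Otherwise it names their first difference, where $x$ has 0 and $y$ has 1. If it is a marker, then $g(x)\le\mathrm{hi}(w0)=\mathrm{lo}(w1)\le g(y)$. If it is a rule, then $g(x)=\mathrm{lo}(w)$ or $g(y)=\mathrm{hi}(w)$. In every case $g(x)\le g(y)$.

(*only if* part) Let $g$ be nondecreasing under the order $x_1,\dots,x_n$. We process the variables in turn, building a skeleton and a list whose heights equal $g$. At the current depth $t$, let $V_w$ be the set of vectors with $w_t(x)=w$ to which no rule chosen so far applies. We maintain two properties: the vectors of each $V_w$ agree on all processed variables, and $g(V_w)\subseteq[\mathrm{lo}(w),\mathrm{hi}(w)]$.

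To process $x_i$, choose for each $w$ an integer $\mu(w)\in[\mathrm{lo}(w),\mathrm{hi}(w)]$ such that, on $V_w$, we have $g\le\mu(w)$ where $x_i=0$ and $g\ge\mu(w)$ where $x_i=1$. This is possible because $g$ is nondecreasing.

- If every $\mu(w)$ is an endpoint of its range, append the rule $(i,b)$ of phase $t$, where $b(w)=0$ exactly when $\mu(w)=\mathrm{lo}(w)$. Its height equals $g$ on all newly covered vectors.
- Otherwise, deepen the skeleton by setting $j_{t+1}=i$ and $\mathrm{hi}(w0)=\mathrm{lo}(w1)=\mu(w)$.

Both steps preserve the two properties.

After $x_n$ is processed, each $V_w$ has at most one vector. Put $\mu(w)=g(x)$ if $V_w=\{x\}$, and $\mu(w)=\mathrm{lo}(w)$ if $V_w=\emptyset$. If some $\mu(w)$ is not an endpoint, deepen the skeleton once more with these values and $j_{t+1}=1$. Now each uncovered vector is alone in its set, and its value of $g$ is an endpoint of its range. One final rule completes the list.

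Every deepening increases the number of words of the current length with $\mathrm{lo}<\mathrm{hi}$. This number starts at 1. It never exceeds $2k$, because the differences $\mathrm{hi}-\mathrm{lo}$ sum to $2k$. Hence the depth is at most $2k-1$. □

**Lemma 18.** *A list returned by Algorithm 16 extends the input. If the algorithm returns witnesses, then every $\sigma$-list errs on one of them.*

**Proof:** The first statement follows from admissibility. In the second case no final rule was used, so every $\sigma$-list contains an unused rule. Let $\rho$ be the first one. All earlier rules of that list were used by the algorithm, in phases no later than that of $\rho$. None of them applies to the witness of $\rho$, since the witness survived these phases. The list therefore evaluates this witness by $\rho$, and errs. □

**Theorem 19.** *For every fixed $k\ge1$ and $e\ge0$,*
$$h_{k,e}(n)=\Theta(n^{2k+e}),\qquad C_{k,e}(n)=\Theta(n^{2k+e}\log n),\qquad Q_k(n)=\Theta(n^{2k+1}).$$

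**Proof:** The lower bounds follow from Theorem 14 with $m=\lfloor(n-1-e)/7\rfloor$. We prove the upper bounds.

*Obstructions.* For a pdBf $P$ and each skeleton $\sigma$, form a search tree whose nodes are labelled by sets $E\subseteq P$, with root $\emptyset$. At a node $E$, run Algorithm 16 on $P\setminus E$. If it returns witnesses and $|E|<e$, create a child $E\cup\{x\}$ for each witness $x$. Together the trees have $O(n^{2k-1+e})$ nodes.

If some run returns a list, then $P$ is $(k,e)$-extendable by Lemma 17. Otherwise consider any $\sigma$-list. Starting at the root of its tree, repeatedly follow a witness on which the list errs, as Lemma 18 permits. This finds $e+1$ distinct errors. By Lemma 17, the $O(n^{2k+e})$ witnesses from all the trees already form a pdBf that is not $(k,e)$-extendable.

*Communication.* The players simulate these trees. A rule that is admissible for one player's vectors stays admissible as vectors are deleted. In each round of a run, both players announce those rules of the current phase that are admissible for their own remaining vectors and that they have not announced before. If an unused rule has been announced by both, they append the first such rule. Otherwise the phase ends.

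A run has $O(M)$ rounds and at most $2M$ announced rules, so it costs $O(n\log n)$ bits. After a failed run, every unused rule has a witness held by a player who did not announce that rule. To create the corresponding child, the first such player sends the witness in $n+1$ bits, and both exclude it. Each node thus costs $O(n\log n)$ bits.

*Queries.* The learner tries the skeletons in turn. For a new skeleton, it gives every rule level 1. Its hypothesis is the list of all rules of level at most $M$, sorted by phase and then by level. If no final rule remains, it passes to the next skeleton. All hypotheses are therefore proper, by Lemma 17. On a counterexample, the learner increases by one the level of the first rule that applies to it. Each skeleton receives at most $M^2$ counterexamples.

For some $\sigma$, the target is computed by a $\sigma$-list $\rho_1,\rho_2,\dots$ of at most $M$ distinct rules. While this skeleton is tried, the level of $\rho_j$ never exceeds $j$. Indeed, suppose this has held so far and $\rho_j$ has level $j$. Then $\rho_1,\dots,\rho_{j-1}$ precede $\rho_j$ in the hypothesis. Whenever $\rho_j$ is the first rule to apply in the hypothesis, it is also the first in the target, so its value is correct. This skeleton is therefore never abandoned, and the learner succeeds within $O(n^{2k-1}M^2)=O(n^{2k+1})$ queries. □

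## 6 Conclusions

The search over splitting variables in [7] produces certificates of non-extendability whose worst-case size is asymptotically optimal. For fixed parameters, each further interval multiplies the size of the largest obstruction by $\Theta(n^2)$, and each permitted error multiplies it by $\Theta(n)$. We leave three questions open.

1. **Finer asymptotics.** Is $2n^2-h_{1,0}(n)$ of order $n\log n$? What is the leading constant of $h_{k,0}(n)$ for $k\ge2$, if it exists?

2. **Randomized communication.** For fixed $k$ and $e$, our bounds are $\Omega(n^{2k+e})$ and $O(n^{2k+e}\log n)$. Can randomization remove the logarithm?

3. **Membership queries.** How many queries are needed if the learner may also ask for the value of the target on vectors of its choice?
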